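# A Short Convergence Proof for an Inertial Generalized $f$-Projection Algorithm, with a Corrected Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong convergence theorem of Umar, Tafida and Haruna for common solutions of fixed point problems, maximal monotone inclusions and generalized mixed equilibrium problems. It rests on two elementary lemmas, both proved here, and works in smooth, uniformly convex Banach spaces. The printed statement needs a correction, because its tolerance is computed at one arbitrary solution. With that tolerance and $f\ge0$, we prove convergence to a solution and show by example that the limit need not be the asserted $f$-projection. With a tolerance valid on the whole solution set, or just at that projection, we prove the asserted conclusion. The extrapolated points must lie in the domain of the mappings, as the printed scheme presupposes, or be projected onto it.

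**Keywords:** Inertial algorithm, Generalized $f$-projection, Shrinking projection method, Maximal monotone operators, Equilibrium problems, Strong convergence.
**MSC2010:** 47H09, 47J25.

## 1 Introduction

Projection onto a shrinking sequence of convex sets is a standard way to make a fixed point iteration converge in norm. Convergence proofs tend to grow with each operation added to the iteration. For the algorithm studied here, one inequality controls all the operations together.

Let $Q$ be a nonempty closed convex subset of a smooth, uniformly convex real Banach space $E$, with normalized duality mapping $J$. For $B,b:Q\times Q\to\mathbb R$ and $A:Q\to E^*$, put
$$\Omega(x,y)=B(x,y)+\langle y-x,Ax\rangle+b(x,y)-b(x,x).\tag{1.1}$$
The generalized mixed equilibrium problem, which extends the problem of Blum and Oettli [2], has the solution set
$$GMEP(B,A,b)=\{x\in Q:\Omega(x,y)\ge0\ \ \forall y\in Q\}.$$
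We write $S^{-1}0$ for the zeros of an operator $S\subset E\times E^*$ and $F(T)$ for the fixed points of a mapping $T$. For a convex lower semicontinuous $f:E\to\mathbb R$ and $\varpi>0$, set
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad G(x,Jy)=\phi(x,y)+2\varpi f(x).$$
The generalized $f$-projection $\Pi_C^fy$ is the unique minimizer of $G(\cdot,Jy)$ on $C$, when there is one [3, 4].

**Definition 1.1.** A family of mappings $T_j:Q\to Q$ is

1. *uniformly $L$-Lipschitz* if $\|T_j^nx-T_j^ny\|\le L\|x-y\|$ for all $x,y\in Q$ and $j,n\ge1$;
2. *uniformly total quasi-$\phi$-asymptotically nonexpansive* [5] if $\bigcap_jF(T_j)\neq\emptyset$ and
$$\phi(p,T_j^nx)\le\phi(p,x)+\zeta_n\psi(\phi(p,x))+\mu_n\tag{1.2}$$
for all $p\in\bigcap_jF(T_j)$, $x\in Q$ and $j,n\ge1$. Here $\zeta_n,\mu_n\ge0$ tend to $0$, and $\psi:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing with $\psi(0)=0$.

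In 2008, Takahashi, Takeuchi and Kubota [6] introduced the shrinking projection method. In 2009, Kimura and Takahashi [7] gave a streamlined proof in Banach spaces, obtaining convergence of the projections from a theorem on Mosco convergence. Saewan et al. [8] used $f$-projections for mappings satisfying (1.2), and Zhang, Su and Cheng [9] combined $f$-projections with resolvent and equilibrium steps.

In 2024, Umar, Tafida and Haruna [1, Theorem 3.1] added an inertial point $w_n$ and countable families of all three problems. Their scheme is (3.1) below, with the tolerance
$$\delta_n=\zeta_n\psi\big(G(\hat p,Jw_n)\big)+\mu_n,\qquad \hat p\in\Gamma,\tag{1.3}$$
where $\Gamma$ is the common solution set. They assert convergence to $\Pi_\Gamma^f\omega_1$. In 2026, Uba [10] treated a related countable scheme without inertia. His proof uses three resolvent lemmas, a uniform convexity inequality in $E^*$ and uniform continuity of $J^{-1}$.

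Three points in the statement of [1] must be settled before it can be proved.

* **The tolerance.** The proof in [1] uses a single $\delta_n$ for every $\hat p\in\Gamma$, and relies on the assumption $f\ge0$ made in its preliminaries. This is the case $P=\Gamma$ of our Theorem 3.1. If instead $\hat p$ is one arbitrary point, or $f$ may be negative, the assertion with (1.3) is false (Example 3.3). Corollary 3.2 proves what remains true for (1.3). It also gives a tolerance for which the assertion holds with no extra condition on $f$ or $\Gamma$.
* **The index.** The resolvent and equilibrium points in [1] carry no index $i$, although their defining relations do. We index them and make one cut for each $i$, as in [8]. When the same points serve for all $i$, this is exactly the printed scheme.
* **The domain.** The expression $T_j^nw_n$ presupposes $w_n\in Q$. Remark 3.4 removes this restriction.

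The simplification in this article is to absorb each averaging step into the resolvent step that follows it. Two uses of one identity then give inequality (3.2), which both keeps the solutions in the shrinking sets and forces the auxiliary points to converge. The convergence proof needs no theory of $f$-projections or resolvents, no Mosco convergence, no convexity inequality in $E^*$, no continuity of $J^{-1}$, and no proof that $\Gamma$ is closed or convex. It also avoids a gap in Step 4 of [1], where the inequality defining $Q_{n+1}$ is applied to $z_n$ and $\vartheta_n$ although it concerns only $u_n$.

The individual ingredients are known and are credited below. In particular, the plan of first proving that the projections converge and then identifying their limit is that of [7, 10, 11].

## 2 Preliminaries

We use the textbook facts that $E$ is reflexive and that $J:E\to E^*$ is single-valued, bijective and norm-to-weak$^*$ continuous [12]. Hence $\phi(x,\cdot)$ is continuous for each $x$. Since $f$ has a continuous affine minorant, $G(x,Jy)\to\infty$ as $\|x\|\to\infty$. Put
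$$d(x,y)=\|x\|^2+\|y\|^2-\tfrac12\|x+y\|^2 .$$
The first lemma is a standard form of uniform convexity. Its consequence for $\phi$ is due to Kamimura and Takahashi [13].

**Lemma 2.1.** *We have $\frac12(\|x\|-\|y\|)^2\le d(x,y)\le\phi(x,y)$. If $\{x_n\}$ is bounded and $d(x_n,y_n)\to0$, in particular if $\phi(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

*Proof.* The first bound follows from the triangle inequality, and the second from
$$\phi(x,y)-d(x,y)=\tfrac12\|x+y\|^2-2\langle x+y,Jy\rangle+2\|y\|^2\ge\tfrac12(\|x+y\|-2\|y\|)^2 .$$
Suppose that along a subsequence $\|x_n-y_n\|\ge\varepsilon>0$ and $\|x_n\|\to c$. Then $\|y_n\|\to c$, so $c>0$, and $\|x_n+y_n\|\to2c$. After normalizing $x_n$ and $y_n$, this contradicts uniform convexity. $\square$

The second lemma averages the three-point identity [14]. Its one-term case is the usual resolvent inequality, and its equality case is the bias–variance decomposition for Bregman distances [15].

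**Lemma 2.2.** *Let $\{x_j\}$ be bounded and let $\lambda_j\ge0$ with $\sum_j\lambda_j=1$. If $\langle p-y,\,Jy-\sum_j\lambda_jJx_j\rangle\ge0$, then*
$$\phi(p,y)+\sum_j\lambda_j\phi(y,x_j)\le\sum_j\lambda_j\phi(p,x_j).$$

*Proof.* Expanding the definition of $\phi$ gives
$$\phi(p,x_j)=\phi(p,y)+\phi(y,x_j)+2\langle p-y,Jy-Jx_j\rangle.$$
Multiply by $\lambda_j$ and sum. $\square$

**Assumption B.** For all $x,y,z\in Q$:

* $(B_1)$ $B(x,x)=0$;
* $(B_2)$ $B(x,y)+B(y,x)\le0$;
* $(B_3)$ $\limsup_{t\downarrow0}B(x+t(z-x),y)\le B(x,y)$;
* $(B_4)$ $B(x,\cdot)$ is convex and lower semicontinuous.

**Assumption b.** The function $b$ is continuous and convex in its second argument, and $b(x,x)-b(x,y)-b(y,x)+b(y,y)\ge0$ for all $x,y\in Q$.

Under these assumptions, with $A$ continuous and monotone, each of $B(x,y)$, $\langle y-x,Ax\rangle$ and $b(x,y)-b(x,x)$ satisfies $(B_1)$–$(B_4)$. Therefore so does their sum $\Omega$.

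## 3 Main result

**Theorem 3.1.** *Let $E,Q,f,\varpi$ be as in Section 1. For $i\ge1$, let $S_i\subset E\times E^*$ be maximal monotone, let $B_i,b_i$ satisfy Assumptions B and b, let $A_i:Q\to E^*$ be continuous and monotone, and define $\Omega_i$ by (1.1). Let $T_i:Q\to Q$ be uniformly $L$-Lipschitz, and assume that*
$$\Gamma=\bigcap_{i\ge1}\big(F(T_i)\cap S_i^{-1}0\cap GMEP(B_i,A_i,b_i)\big)\ne\emptyset .$$
*Let $\{\alpha_n\}$ be bounded, $0<r_n\to\infty$ and $r_{i,n}\ge a>0$. Let $\gamma_n,\rho_{j,n}\in[0,1]$ satisfy*
$$\sum_{j\ge0}\rho_{j,n}=1,\qquad\liminf_n(1-\gamma_n)>0,\qquad\liminf_n\rho_{j,n}>0\quad(j\ge1).$$
*Put $T_0=I$ and $Q_1=E$, and take $\omega_0,\omega_1\in E$. Suppose that for all $i,n\ge1$ we have $w_n,u_{i,n}\in Q$ and*
$$\begin{cases}
w_n=\omega_n+\alpha_n(\omega_n-\omega_{n-1}),\\
J\vartheta_n=\sum_{j\ge0}\rho_{j,n}JT_j^nw_n,\\
v_{i,n}=(J+r_nS_i)^{-1}J\vartheta_n,\\
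Jz_{i,n}=\gamma_nJw_n+(1-\gamma_n)Jv_{i,n},\\
\Omega_i(u_{i,n},y)+\frac1{r_{i,n}}\langle y-u_{i,n},Ju_{i,n}-Jz_{i,n}\rangle\ge0\quad\forall y\in Q,\\
Q_{n+1}=\{u\in Q_n:G(u,Ju_{i,n})\le G(u,Jw_n)+\delta_n\ \ \forall i\ge1\},\\
\omega_{n+1}=\Pi^f_{Q_{n+1}}\omega_1 .
\end{cases}\tag{3.1}$$
*Assume that the numbers $\delta_n\ge0$ satisfy, for some nonempty $P\subset\Gamma$:*

* $(D_1)$ *$\phi(p,T_j^nw_n)\le\phi(p,w_n)+\delta_n$ for all $p\in P$ and $j,n\ge1$;*
* $(D_2)$ *$\delta_n\to0$ if $\{w_n\}$ is bounded.*

*Then $\{\omega_n\}$ converges strongly to a point $\hat\omega\in\Gamma$, and $G(\hat\omega,J\omega_1)<G(p,J\omega_1)$ for all $p\in P\setminus\{\hat\omega\}$. In particular, $\hat\omega=\Pi_\Gamma^f\omega_1$ if $P=\Gamma$ or if $\Pi_\Gamma^f\omega_1\in P$.*

*Proof.* Fix $p\in P$ and $i\ge1$, and write $u_n,v_n,z_n$ for $u_{i,n},v_{i,n},z_{i,n}$. By $(D_1)$ and Lemma 2.1, the points $T_j^nw_n$ are bounded in $j$ for each $n$. They are bounded in $(j,n)$ if $\{w_n\}$ is bounded, by $(D_2)$.

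**Step 1: the basic inequality.** We have $(J\vartheta_n-Jv_n)/r_n\in S_iv_n$ and $0\in S_ip$. Also $\Omega_i(u_n,p)\le-\Omega_i(p,u_n)\le0$. Monotonicity of $S_i$ and the fifth line of (3.1) therefore give
$$\langle p-v_n,Jv_n-J\vartheta_n\rangle\ge0,\qquad\langle p-u_n,Ju_n-Jz_n\rangle\ge0 .$$
Apply Lemma 2.2 to each, using $(D_1)$ in the first:
$$\phi(p,v_n)+\sum_{j\ge0}\rho_{j,n}\phi(v_n,T_j^nw_n)\le\phi(p,w_n)+\delta_n,$$
$$\phi(p,u_n)+(1-\gamma_n)\phi(u_n,v_n)\le\gamma_n\phi(p,w_n)+(1-\gamma_n)\phi(p,v_n).$$
Adding $1-\gamma_n$ times the first inequality to the second yields
$$\phi(p,u_n)+(1-\gamma_n)\Big[\phi(u_n,v_n)+\sum_{j\ge0}\rho_{j,n}\phi(v_n,T_j^nw_n)\Big]\le\phi(p,w_n)+\delta_n.\tag{3.2}$$
In the definition of $Q_{n+1}$ the terms in $f$ cancel, leaving $\phi(u,u_n)-\phi(u,w_n)\le\delta_n$. The left side is continuous and affine in $u$, so every $Q_n$ is closed and convex. Since $p$ and $i$ were arbitrary, (3.2) shows that $P\subset Q_n$ for all $n$.

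**Step 2: $\{\omega_n\}$ converges.** Put $h=G(\cdot,J\omega_1)$, which is $\|\cdot\|^2$ plus a convex lower semicontinuous function. For $n\ge2$ and $u\in Q_n$, minimality of $\omega_n$ gives
$$2h(\omega_n)\le2h\big(\tfrac{u+\omega_n}2\big)\le h(u)+h(\omega_n)-d(u,\omega_n),$$
that is,
$$d(u,\omega_n)\le h(u)-h(\omega_n).\tag{3.3}$$
The sequence $\{h(\omega_n)\}_{n\ge2}$ is nondecreasing and at most $h(p)$, so it converges. By Lemma 2.1, taking $u=p$ in (3.3) shows that $\{\omega_n\}$ is bounded, and taking $u=\omega_m$ with $m\ge n$ shows that it is Cauchy.

Its limit $\hat\omega$ lies in every $Q_n$. Letting $n\to\infty$ in (3.3) gives $d(p,\hat\omega)\le h(p)-h(\hat\omega)$. Hence $h(\hat\omega)<h(p)$ unless $p=\hat\omega$.

**Step 3: the auxiliary points converge to $\hat\omega$.** As $\{\alpha_n\}$ is bounded, $w_n\to\hat\omega$, and so $\delta_n\to0$. Since $\hat\omega\in Q_{n+1}$,
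$$\phi(\hat\omega,u_n)\le\phi(\hat\omega,w_n)+\delta_n\to0 .$$
Thus $u_n\to\hat\omega$ and $\hat\omega\in Q$. Now $\phi(p,u_n)$ and $\phi(p,w_n)$ have the same limit, so the bracket in (3.2) tends to $0$. Lemma 2.1 gives first $v_n\to\hat\omega$, and then $T_j^nw_n\to\hat\omega$ for each $j\ge1$.

**Step 4: $\hat\omega\in\Gamma$.** Since $\|T_i^n\hat\omega-T_i^nw_n\|\le L\|\hat\omega-w_n\|$, we have $T_i^n\hat\omega\to\hat\omega$. Continuity of $T_i$ gives $T_i\hat\omega=\lim_nT_i^{n+1}\hat\omega=\hat\omega$.

The sequences $\{J\vartheta_n\}$ and $\{Jv_n\}$ are bounded and $r_n\to\infty$. So the elements $(J\vartheta_n-Jv_n)/r_n$ of $S_iv_n$ tend to $0$. By monotonicity, $\langle y-\hat\omega,y^*\rangle\ge0$ for all $(y,y^*)\in S_i$, and by maximality $0\in S_i\hat\omega$.

Finally, $Ju_n-Jz_n$ is bounded and tends weak$^*$ to $0$, because $u_n,v_n,w_n\to\hat\omega$. For $y\in Q$, properties $(B_4)$ and $(B_2)$ of $\Omega_i$ give
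$$\Omega_i(y,\hat\omega)\le\liminf_n\Omega_i(y,u_n)\le\lim_n\frac{\langle y-u_n,Ju_n-Jz_n\rangle}{r_{i,n}}=0 .$$
We finish with Minty's argument, as in [2]. For $y_t=\hat\omega+t(y-\hat\omega)$ with $0<t\le1$,
$$0=\Omega_i(y_t,y_t)\le t\,\Omega_i(y_t,y)+(1-t)\,\Omega_i(y_t,\hat\omega)\le t\,\Omega_i(y_t,y).$$
Dividing by $t$ and using $(B_3)$ gives $\Omega_i(\hat\omega,y)\ge0$.

Since $i$ was arbitrary, $\hat\omega\in\Gamma$. The remaining assertions follow from the last sentence of Step 2. $\square$

The hypotheses of [1] on the space, the operators and the control sequences imply those used above. Uniform smoothness, the inclusions $D(S_i)\subset Q$ and the lower bound on $\rho_{0,n}$ were not needed. It remains to check $(D_1)$ and $(D_2)$ for the mappings considered there.

**Corollary 3.2.** *In Theorem 3.1, replace $(D_1)$ and $(D_2)$ by the assumption that the family $\{T_j\}_{j\ge1}$ satisfies (1.2). Let $\hat p\in\Gamma$.*

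*(a) Suppose that $f\ge0$ on $\Gamma$ and $\delta_n=\zeta_n\sup_{p\in\Gamma}\psi(G(p,Jw_n))+\mu_n$, the suprema being finite. Then $\omega_n\to\Pi_\Gamma^f\omega_1$.*

*(b) Suppose that $f(\hat p)\ge0$ and $\delta_n$ is given by (1.3). Then $\{\omega_n\}$ converges strongly to a point of $\Gamma$. The limit is $\Pi_\Gamma^f\omega_1$ if $\hat p=\Pi_\Gamma^f\omega_1$ or if $\zeta_n\equiv0$.*

*(c) With no further condition on $f$ or $\Gamma$, choose $R$ so that $\|u\|\le R$ whenever $G(u,J\omega_1)\le G(\hat p,J\omega_1)$. If $\delta_n=\zeta_n\psi\big((R+\|w_n\|)^2\big)+\mu_n$, then $\omega_n\to\Pi_\Gamma^f\omega_1$.*

The supremum in (a) is the customary device for these mappings; see [5]. The form of (c) follows Anh and Hieu [11], who assume a bounded solution set.

*Proof.* (a) Take $P=\Gamma$. Since $\phi(p,w_n)\le G(p,Jw_n)$, (1.2) gives $(D_1)$. If $\psi$ is bounded, $(D_2)$ is clear. Otherwise $G(\cdot,Jw_1)$ is bounded on $\Gamma$, so $\Gamma$ is bounded. For bounded $\{w_n\}$, the difference
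$$G(p,Jw_n)-G(p,Jw_1)=\phi(p,w_n)-\phi(p,w_1)$$
is then bounded uniformly in $p\in\Gamma$ and $n$, which gives $(D_2)$.

(b) Take $P=\{\hat p\}$, or $P=\Gamma$ if $\zeta_n\equiv0$. Again (1.2) gives $(D_1)$, and $(D_2)$ is immediate.

(c) Take $P=\{p\in\Gamma:\|p\|\le R\}$, which contains $\hat p$. Condition $(D_1)$ follows from $\phi(p,w_n)\le(R+\|w_n\|)^2$, and $(D_2)$ is immediate. For $p\in\Gamma\setminus P$ we have $h(p)>h(\hat p)\ge h(\hat\omega)$. Hence $\hat\omega$ is the unique minimizer of $h$ on all of $\Gamma$. $\square$

The restrictions in (b) cannot simply be deleted.

**Example 3.3.** Let $E=Q=\mathbb R^2$ be Euclidean, and let all $S_i,B_i,A_i,b_i$ be zero. For $j\ge1$ let $T_j=T$, where
$$T(s,t)=\begin{cases}(s,0),&s\le0,\\(2\min\{s,|t|\},0),&s\ge0.\end{cases}$$
Then $\Gamma=(-\infty,0]\times\{0\}$. The map $T$ is $2$-Lipschitz, and $T^n$ is the metric projection onto $\Gamma$ for $n\ge2$. So (1.2) holds with $\psi(t)=t$, $\mu_n=0$, $\zeta_1=3$ and $\zeta_n=0$ for $n\ge2$.

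Take $\alpha_n=\frac12$, $\gamma_n=0$, $\rho_{j,n}=2^{-j-1}$, $r_n=n$, $r_{i,n}=1$ and $\varpi=1$, and use (1.3) with $\hat p=(0,0)$. In both cases below, $w_1=(1,1)$ and $u_{i,1}=\frac12(w_1+Tw_1)=(\frac32,\frac12)$. Hence
$$Q_2=\{(s,t):\tfrac12-s+t\le\delta_1\}.$$

(i) Let $f=0$, $\omega_0=(-20,-2)$ and $\omega_1=(-6,0)$. All hypotheses of [1, Theorem 3.1] hold, and $\delta_1=6$. The point $\Pi_\Gamma^f\omega_1=(-6,0)$ lies outside the closed set $Q_2$, which contains all later iterates. It is therefore not their limit.

(ii) Let $f\equiv-1$ and $\omega_0=\omega_1=(1,1)$. Now $\hat p=\Pi_\Gamma^f\omega_1$, but $\delta_1=0$ and $Q_2\cap\Gamma=\emptyset$. No continuation of the iteration converges to a point of $\Gamma$.

**Remark 3.4 (carrying out the iteration).** To allow $w_n\notin Q$, let $\bar w_n$ minimize $\phi(\cdot,w_n)$ on $Q$. For $j\ge1$, replace $T_j^nw_n$ by $T_j^n\bar w_n$ in (3.1) and $(D_1)$. This changes nothing when $w_n\in Q$.

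For $y\in Q$, first-order optimality gives $\langle y-\bar w_n,J\bar w_n-Jw_n\rangle\ge0$, so $\phi(y,\bar w_n)\le\phi(y,w_n)$ by Lemma 2.2. Taking $y=p$ shows that the tolerances of Corollary 3.2 still satisfy $(D_1)$. Taking $y=\hat\omega$ gives $\bar w_n\to\hat\omega$, so $\bar w_n$ can replace $w_n$ in the first paragraph of Step 4. The rest of the proof is unchanged.

Every step of this modified iteration can be performed. In a reflexive, smooth, strictly convex space, $J+rS$ has a single-valued inverse on all of $E^*$ when $S$ is maximal monotone and $r>0$ [16]. In the same spaces, the fifth line of (3.1) has a solution in $Q$ whenever $\Omega_i$ satisfies $(B_1)$–$(B_4)$ [2, 17]. Finally, $h$ is coercive, strictly convex and lower semicontinuous, so it has a unique minimizer on the nonempty closed convex set $Q_{n+1}$. These existence results play no part in the convergence argument.

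## 4 Application

The special cases listed in [1, Section 4] follow under the hypotheses of Theorem 3.1 with $P=\Gamma$, or those of Corollary 3.2(a) or (c).

### 4.1 Generalized equilibrium problems

If $A_i=0$, then $\omega_n\to\Pi_\Gamma^f\omega_1$, where $\Gamma$ consists of the common fixed points and zeros $x$ satisfying $B_i(x,y)+b_i(x,y)-b_i(x,x)\ge0$ for all $y\in Q$ and $i\ge1$.

### 4.2 Variational inequalities

If $B_i=b_i=0$, the same conclusion holds with the conditions $\langle y-x,A_ix\rangle\ge0$ for all $y\in Q$ and $i\ge1$.

### 4.3 Hilbert spaces

If $E$ is a Hilbert space and $f=0$, then $J=I$ and $G(x,Jy)=\|x-y\|^2$. The iterates converge to the point of $\Gamma$ nearest to $\omega_1$, and in Corollary 3.2(c) one may take $R=2\|\omega_1\|+\|\hat p\|$. Example 3.3(i) shows that the Hilbert space statement [1, Theorem 4.1] also needs the corrected tolerance.
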